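# What Exposure Contrasts Identify about Endogenous Peer Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exposure contrasts compare mean outcomes across values of a summary of units' treatments. We ask what they reveal about endogenous peer effects in nonparametric network models whose responses form a contraction of modulus $\beta<1$. In our main result, treatments are independent and unconfounded, and each unit responds in its own way to its neighbors' mean outcome and nonnegatively to its own treatment. Provided treatment has some effect, we construct an estimand from exposure contrasts that is a convex average of the unit-level endogenous effects. These effects may differ in sign, and the equilibrium first stage need not be monotone. With heterogeneous exogenous peer effects, no such estimand exists in general. If exogenous effects stop at distance $R$, spillovers at that distance are nonnegative, and some spillover travels farther, then $K$-neighborhood contrasts distinguish complements from substitutes on all undirected networks if and only if $\beta^{K-R}(1+\beta)\le 1$. Finally, when units with the same exposure share a mean response function but face different peer means, we obtain a convex average under any unconfounded assignment mechanism.

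**JEL Codes:** C21, C31, C36

**Keywords:** interference, peer effects, instrumental variables, negative weights

## 1 Introduction

Suppose $n$ units are connected by a network, and unit $i$ receives a binary treatment $D_i$ and realizes an outcome $Y_i$. One unit's treatment can move another's outcome because outcomes respond to outcomes. A nonparametric model of this mechanism is

$$Y_i=g_i(D_i,\bar Y_i),\tag{1}$$

where $\bar Y_i$ is the mean outcome of $i$'s neighbors. The slopes of $g_i$ in its second argument are *endogenous peer effects* (Manski, 1993). The linear-in-means model requires them all to equal one number.

Applied work often avoids such models and reports *exposure contrasts*, for example the difference in mean outcomes between having three treated neighbors and having two. Leung (2024) shows that these can have the wrong sign and gives conditions under which they are convex averages of unit-level effects. His effects are reduced-form. As he observes, isolating the endogenous effect has usually required parametric structure. This paper asks whether his standard, a convex average without functional form assumptions, can be met for the endogenous effects themselves.

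The obvious candidate is a Wald ratio, which divides a contrast in $Y_i$ by the same contrast in $\bar Y_i$. It weights each peer effect by the response of $\bar Y_i$ to other units' treatments, which is determined in equilibrium. The weights are nonnegative if treatment effects and peer effects are all nonnegative, but this assumes the sign that the study is meant to find. In §3.1, every peer effect is $-1/2$ or $0$, treatments are i.i.d., and the average first stage is positive. The Wald ratio is nonetheless $49/58$.

Our main result removes the need to know the signs of the peer effects. Assume that (1) is a contraction, that own treatment weakly raises every $g_i$ and affects some unit, and that treatments are independent and unconfounded. We weight the contrasts by the first stage that a linear-in-means model with coefficient $b$ would predict, and we choose $b$ to satisfy the resulting moment condition. A solution exists, and every solution in $(-1,1)$ is a convex average of unit-level endogenous effects (Theorem 1). The weights involve *squared* first stages, which is why their signs do not matter. In an undirected network the solution is unique and depends only on direct contrasts and the usual spillover coefficient. With bounded outcomes and overlap, we also bound the error in estimating it from a single experiment.

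Our second result allows *exogenous* peer effects, meaning that treatments up to distance $R$ enter responses directly. It also allows responses to depend on neighbors' outcomes other than through their mean. Convex averaging is then impossible in general, so we ask whether complements can be told apart from substitutes. Keep the same design, and assume that spillovers at distance $R$ are nonnegative and that some spillover travels farther. Contrasts within radius $K$ then make the distinction on all undirected networks exactly when $\beta^{K-R}(1+\beta)\le1$, where $\beta$ bounds each unit's total influence (Theorem 2).

The last two results allow any unconfounded assignment mechanism but require units with the same exposure to share a mean response function. The analog of our estimand is again a convex average whenever expected peer means vary among such units (Theorem 3). In a monotone single-index model, a centrality-weighted regression on own treatment and the treated share of neighbors has the correct sign for every assignment at which it is defined. In a sense made precise in Theorem 4, it is the only linear contrast with this property.

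**Related Literature.** Convex average representations of instrumental variables estimands go back to Imbens and Angrist (1994) and, for simultaneous equations, Angrist, Graddy, and Imbens (2000). Both use a monotone first stage. We assume monotonicity only of a unit's structural response to its own treatment. Our concern with negative weights follows Blandhol et al. (2022) and Leung (2024).

The closest work on networks is Menzel (2025), who combines design-based estimands to identify weighted averages of heterogeneous structural responses. Theorem 1 adds a choice of instrument whose weights are nonnegative whatever the signs of those responses. Masten (2018) studies random coefficients on endogenous variables in linear systems. Mogstad, Torgovitsky, and Volpe (n.d.) interpret standard estimands in linear models of groups with interactions of both signs. Bramoullé, Djebbari, and Fortin (2009) identify the homogeneous linear model using units at distance two, and Theorem 2 gives the distance needed for the sign in a nonparametric model. Canen and Chadha (2026) examine the first stage of such instruments, and Tchuente (2026) identifies a common nonlinear response by nonparametric instrumental variables.

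Our instruments adapt the efficient instrument of Lee (2003), iterated as in Kelejian, Prucha, and Yuzefovich (2004). In §3 they are also recentered, as in Borusyak and Hull (2023). What appears to be new is their causal interpretation when the linear model is false. Reduced-form estimands under interference are studied by, among others, Aronow and Samii (2017), Hu, Li, and Wager (2022), Sävje (2024), Owusu and Avila Márquez (2026), and Park and Yang (2026).

**Outline.** Section 2 introduces notation. Section 3 contains the main result, §4 treats exogenous effects, §5 treats correlated treatments, and §6 concludes. Appendix A proves a supporting lemma, and Appendix B contains the remaining proofs.

## 2 Setup

The network is a nonnegative $n\times n$ matrix $A$ with zero diagonal and positive row sums. We condition on it and on any covariates throughout. Unit $j$ is a neighbor of $i$ if $A_{ij}>0$, and the network is *undirected* if $A$ is symmetric. Let $G_{ij}=A_{ij}/\sum_lA_{il}$, and write $\bar x=Gx$ for any vector $x$.

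Let $\pi$ be a strictly positive probability vector with $\pi'G=\pi'$. In an undirected network we always take $\pi_i$ proportional to the degree $\sum_jA_{ij}$. In a directed network a stationary vector exists but may have zeros. Units in its support have no neighbors outside the support, and we then take them to be the population. Define $\langle x,y\rangle=\sum_i\pi_ix_iy_i$, with norm $\|\cdot\|$. Jensen's inequality and stationarity give

$$\|Gx\|\le\|x\|.\tag{2}$$

In an undirected network $\pi_iG_{ij}=\pi_jG_{ji}$, so $G$ is also self-adjoint.

For each assignment $d\in\{0,1\}^n$, the vector of potential outcomes $Y(d)$ solves a system of response functions specified below. The response functions may be random and arbitrarily dependent across units. Potential outcomes are integrable, and we observe $D$ and $Y=Y(D)$.

**Assumption UC.** The response functions, and hence the potential outcomes, are jointly independent of $D$.

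**Assumption CI.** $D_1,\dots,D_n$ are independent, with $p_j=\mathbf P(D_j=1)\in(0,1)$.

Assumption CI covers Bernoulli experiments and the incomplete-information selection games in Leung (2024). We drop it in §5.

The elementary exposure contrasts are

$$\tau_{ij}=\mathbf E[Y_i\mid D_j=1]-\mathbf E[Y_i\mid D_j=0],\qquad \bar\tau_{ij}=\mathbf E[\bar Y_i\mid D_j=1]-\mathbf E[\bar Y_i\mid D_j=0].$$

Let $D^{j,a}$ be $D$ with its $j$th entry set to $a$, and let $\Delta_jY_i=Y_i(D^{j,1})-Y_i(D^{j,0})$. Assumptions UC and CI imply $\tau_{ij}=\mathbf E[\Delta_jY_i]$ and $\bar\tau_{ij}=\mathbf E[\Delta_j\bar Y_i]$. We call $\tau_{jj}$ a *direct contrast* and

$$\theta=\sum_{i,j}\pi_iG_{ij}\tau_{ij}$$

the *spillover coefficient*.

**Example 1.** Let $A$ be binary and symmetric, let treatments be i.i.d., and let $S_i$ count $i$'s treated neighbors. Then $\theta=\sum_i\operatorname{Cov}(Y_i,S_i)/\sum_i\operatorname{Var}(S_i)$. This is the slope in a pooled regression of $Y_i$ on $S_i-\mathbf E[S_i]$.

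## 3 Responses to the Peer Mean

This section studies model (1).

**Assumption PM.** There is a constant $\beta<1$ such that, almost surely, for all $i$, $d$, $a\in\{0,1\}$, and $z,z'\in\mathbb R$,

(a) $Y_i(d)=g_i(d_i,\bar Y_i(d))$;

(b) $|g_i(a,z)-g_i(a,z')|\le\beta|z-z'|$;

(c) $g_i(1,z)\ge g_i(0,z)$.

Part (a) excludes exogenous peer effects. Part (b) is the nonparametric form of the usual stability condition and makes the equilibrium unique. Part (c) allows any number of units to be unaffected by their own treatment. Peer effects may vary in size and sign with the unit, its network position, its treatment, and the level of $\bar Y_i$.

For $i\ne j$, let $z^a=\bar Y_i(D^{j,a})$ and define the unit-level endogenous effect

$$\psi_{ij}=\frac{g_i(D_i,z^1)-g_i(D_i,z^0)}{z^1-z^0}.$$

This is the per-unit effect of intervening on $i$'s peer mean, over the interval through which $j$'s treatment moves it. If $z^1=z^0$, we replace $z^1$ with $z^0+1$. Such terms will receive no weight.

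### 3.1 Sign Reversal

Consider two villages with the same binary undirected network. Each has two hubs and six other units. The hubs are linked to each other and to all six, and there are no further links. Treatments are i.i.d., and

$$Y_i=\mathbf 1\{i\text{ is a hub}\}D_i+\psi\bar Y_i,$$

where $\psi=-1/2$ in the first village and $\psi=0$ in the second. Assumption PM holds.

In the first village, treating a hub changes its own outcome by $175/156$, the other hub's by $7/156$, and each remaining unit's by $-7/24$. The other hub's peer mean *falls* by $14/156$, because their common neighbors cut back. In the second village, the other hub's peer mean rises by $1/7$ and its outcome is unchanged.

Now compare having three treated neighbors with having two. This contrast is defined only for hubs, and it raises the probability that the other hub is treated by $1/7$. The ratio of the average contrast in $Y_i$ to that in $\bar Y_i$ is

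$$\frac{7/156+0}{-14/156+1/7}=\frac{49}{58}.$$

A researcher would report strong complementarity, although no unit has a positive peer effect.

Pooling all neighbors, as in Example 1, does not guarantee a convex average either. Take one village in which hubs have peer effect $0$ and the others have $-1/2$. Then $\theta/\sum_{i,j}\pi_iG_{ij}\bar\tau_{ij}=-21/41$, which lies outside $[-1/2,0]$.

### 3.2 Representation Result

For $|b|<1$, define

$$Z_{ij}(b)=\frac{[G(I-bG)^{-1}]_{ij}}{[(I-bG)^{-1}]_{jj}}.$$

This is a known function of the network, and its denominator is positive. If every peer effect were $b$, it would be the change in $\bar Y_i$ when treating $j$ raises $Y_j$ by one. Our estimand is a root of

$$F(b)=\sum_j\sum_{i\ne j}\pi_iZ_{ij}(b)\,(\tau_{ij}-b\,\bar\tau_{ij}).\tag{3}$$

This is the moment condition for a $\pi$-weighted regression of $Y_i$ on $\bar Y_i$ with the instrument $\sum_{j\ne i}Z_{ij}(b)\xi_j$, where $\xi_j=D_j/p_j-(1-D_j)/(1-p_j)$.

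**Theorem 1.** *Suppose Assumptions UC, CI, and PM hold and $\tau_{jj}\neq0$ for some $j$.*

*(a) $F$ has a root in $[-\beta,\beta]$. Every root $b^*\in(-1,1)$ satisfies*

$$b^*=\frac{\sum_j\sum_{i\ne j}\mathbf E[\omega_{ij}\psi_{ij}]}{\sum_j\sum_{i\ne j}\mathbf E[\omega_{ij}]},\qquad \omega_{ij}=\pi_i\,\frac{(\Delta_j\bar Y_i)^2}{\Delta_jY_j}\cdot\frac{1-\lambda_j\psi_{ij}}{1-\lambda_jb^*}\ \ge 0,$$

*for some random variables $\lambda_j\in[-1,1]$, where $0/0=0$. The sum of the expected weights is positive and finite.*

*(b) If the network is undirected, then*

$$F(b)=\theta-\sum_j\pi_j\tau_{jj}Z_{jj}(b),$$

*and $F'(b)\le-\kappa/4$ on $(-1,1)$, where $\kappa=\sum_j\pi_j\tau_{jj}(G^2)_{jj}>0$. In particular, the root is unique.*

A peer effect receives positive weight exactly when the corresponding treatment moves the unit's peer mean, in either direction. In the two-village example, $b^*\approx-0.27$.

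To see the idea, suppose we could instrument with the true first stage. The weights would then be squares. The feasible instrument differs from the true first stage by the feedback generated by the deviations $\psi_{ij}-b$. Because the network does not amplify vectors in the norm (2), this feedback can rescale the squares but cannot make them negative.

Part (b) has a simple reading. In an undirected network, $\theta$ measures the response of a unit's own peer mean to its treatment. The estimand is the homogeneous peer effect that reproduces this response, given the direct contrasts.

**Remark 1.** The proof writes $F(b)$ as a nonnegatively weighted sum of the differences $\psi_{ij}-b$ for every $|b|<1$. Since $F(0)=\theta$, the spillover coefficient is nonnegative if all endogenous effects are nonnegative, and nonpositive if all are nonpositive. This holds even when reduced-form effects on neighbors have mixed signs, as in §3.1.

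**Remark 2.** Only conditional means enter (3). The theorem therefore covers discrete outcomes when Assumption PM describes their expectations, as in games of incomplete information. It also extends to correlated designs if we redefine $\tau_{ij}$ as $\mathbf E[(D_j-\mathbf E[D_j\mid D_{-j}])Y_i]$, and $\bar\tau_{ij}$ likewise. Then $\tau_{ij}=\mathbf E[\operatorname{Var}(D_j\mid D_{-j})\Delta_jY_i]$, and the weights are multiplied by this conditional variance.

### 3.3 Estimation from One Network

An individual contrast $\tau_{ij}$ cannot be consistently estimated from one experiment, but the average $F$ can be. For an undirected network, let

$$\hat F(b)=\sum_j\pi_j\xi_j\big(\bar Y_j-Z_{jj}(b)Y_j\big).$$

Given a known bound $\beta$, let $\hat b$ minimize $|\hat F|$ on $[-\beta,\beta]$.

**Proposition 1.** *Under the conditions of Theorem 1(b), suppose the response functions are nonrandom or conditioned upon, $|Y_i(d)|\le M$ for all $i,d$, and $p_j\in[\eta,1-\eta]$ for all $j$. Then*

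$$\mathbf E|\hat b-b^*|\le\frac{16M}{\eta(1-\beta)^2\kappa}\Big(\sum_j\pi_j^2\Big)^{1/2}.$$

On binary $k$-regular networks with the average direct contrast bounded away from zero, the bound is of order $k/\sqrt n$.

## 4 Exogenous Effects and $K$-Neighborhood Exposures

In this section the network is undirected. Let $\ell(i,j)$ be path distance and $\mathcal N(i,K)=\{j:\ell(i,j)\le K\}$.

### 4.1 Failure of Convex Averaging

Theorem 1 does not extend to heterogeneous exogenous effects. Place units $0,\dots,4$ on a cycle. With probability one half, $Y_1=D_0$, $Y_2=-\bar Y_2/2$, and all other outcomes are zero. Otherwise, units 4 and 3 take the roles of 1 and 2. Every endogenous effect is $-1/2$ or $0$, and

$$\mathbf E[Y\mid D]=D_0\cdot\big(0,\tfrac12,-\tfrac18,-\tfrac18,\tfrac12\big).$$

The model $Y_i=c_iD_0-\tfrac23\bar Y_i$ with $c=(\tfrac13,\tfrac{11}{24},0,0,\tfrac{11}{24})$ has the same conditional means. In both models, only own and neighbors' treatments enter responses, and they enter nonnegatively. No function of exposure contrasts is a convex average of the endogenous effects in both, since it would have to equal $-2/3$ and lie in $[-1/2,0]$.

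### 4.2 The Radius Needed to Identify the Sign

We therefore turn to the sign, which can be studied in a much larger model. Fix an integer $R\ge0$.

**Assumption $R$-EX.** There is a constant $\beta<1$ such that the following hold almost surely.

(a) $Y_i(d)=g_i(d_{\mathcal N(i,R)},Y(d))$ for all $i,d$.

(b) At every assignment, $|g_i(\cdot,y)-g_i(\cdot,y')|\le\sum_lB_{il}|y_l-y_l'|$ for all $y,y'$. Here $B$ is a possibly random nonnegative matrix, $B_{il}=0$ unless $A_{il}>0$, and $\sum_i\pi_iB_{il}\le\beta\pi_l$ for all $l$.

(c) $\Delta_jY_i\ge0$ whenever $\ell(i,j)=R$.

Part (b) bounds the total influence of each unit on its neighbors. It makes the system a contraction in the norm $\sum_i\pi_i|y_i|$, so the equilibrium is unique. The researcher need not know $B$. Part (c) fixes the direction of the reduced-form effect at the last distance where treatments can enter directly. Assumption PM is a special case with $R=0$ and $B=\beta G$.

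A model has *complements* if every $g_i$ is nondecreasing in $y$, and *substitutes* if every $g_i$ is nonincreasing in $y$. It is *active* if $\mathbf P(\Delta_jY_i\ne0)>0$ for some pair with $\ell(i,j)>R$. In an inactive model, all responses to treatments could be attributed to exogenous effects.

For $K>R$, let $L=K-R$, and let $\beta_L\in(0,1)$ solve $\beta_L^L(1+\beta_L)=1$. Define

$$\theta_K=\sum_{i,j:\ R<\ell(i,j)\le K}\pi_i\big(1-\beta_L^{K+1-\ell(i,j)}\big)\,\tau_{ij}.$$

This combination of $K$-neighborhood contrasts omits treatments that can enter directly and tapers the weight on the rest.

**Theorem 2.** *Fix integers $K>R\ge0$ and $\beta\in(0,1)$, and consider models satisfying Assumptions UC, CI, and $R$-EX with this $\beta$.*

*(a) Suppose $\beta^{K-R}(1+\beta)\le1$. On every undirected network, $\theta_K>0$ in every active model with complements, and $\theta_K\le0$ in every model with substitutes. The latter inequality is strict if the model is active and $\beta^{K-R}(1+\beta)<1$.*

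*(b) Suppose $\beta^{K-R}(1+\beta)>1$ and treatments are i.i.d. There is a regular undirected network with two active models, one with complements and one with substitutes, that generate the same $\mathbf E[Y_i\mid D_{\mathcal N(i,K)}]$ for all $i$.*

In part (b), every contrast based on a $K$-neighborhood exposure mapping takes the same value in the two models. No reweighting or nonlinear combination of these contrasts can therefore improve on the threshold attained by $\theta_K$.

The thresholds $\beta_1,\dots,\beta_4$ are approximately $0.618$, $0.755$, $0.819$, and $0.857$. With $R=1$, treatments at distance two suffice exactly when $\beta\le(\sqrt5-1)/2$. In general the required radius is $R+\lceil\log(1+\beta)/\log(1/\beta)\rceil$. The difficulty is that two negative responses compose into a positive one, and strong feedback can return these positive effects to the units being compared. By Remark 1, the structure in Assumption PM reduces the required radius to one for all $\beta<1$.

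## 5 Correlated Treatments

We now drop Assumption CI and restrict heterogeneity instead. The network may again be directed. Let $\mu_i(d)=\mathbf E[Y_i(d)]$ and $\mu=\mu(D)$, so that $\mu=\mathbf E[Y\mid D]$ under Assumption UC. The results hold separately for each realization of $D$.

### 5.1 Representation Result

Let $T_i=f(i,D)$ be an exposure mapping, which may include discrete covariates. Units with the same value of $T_i$ form a *cell*.

**Assumption MR.** For all $i,d$, $\mu_i(d)=m(f(i,d),\bar\mu_i(d))$, where every $m(t,\cdot)$ is Lipschitz with constant $\beta<1$.

This holds in an incomplete-information game with $Y_i=g(T_i,\bar\mu_i,\varepsilon_i)$ and i.i.d. private types independent of $D$, if $m(t,z)=\mathbf E[g(t,z,\varepsilon_i)]$ satisfies the Lipschitz bound. Binary choice in the style of Brock and Durlauf (2001) is an example. It also holds in the stable linear-in-means model with complete information, but generally not in nonlinear complete-information models with random shocks. Exogenous effects operating through $T_i$ are unrestricted.

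Let $\Pi$ replace each entry of a vector with its $\pi$-weighted cell mean. Define

$$H(b)=\big\langle\,G(I-bG)^{-1}\Pi(\mu-b\bar\mu),\ (I-\Pi)(\mu-b\bar\mu)\,\big\rangle.$$

The second argument is the residual from a linear-in-means model with cell intercepts. The first is the peer mean predicted by that model, which is Lee's (2003) instrument. For each $b$, $H(b)$ depends on $\mu$ only through two known weighted sums per cell. Each is estimated without bias by substituting $Y$ for $\mu$.

For each unordered pair $\{i,l\}$ in the same cell with $\bar\mu_i\ne\bar\mu_l$, let

$$\phi_{il}=\frac{m(T_i,\bar\mu_i)-m(T_i,\bar\mu_l)}{\bar\mu_i-\bar\mu_l},\qquad v_{il}=\frac{\pi_i\pi_l(\bar\mu_i-\bar\mu_l)^2}{\sum_{k:T_k=T_i}\pi_k}.$$

Thus $\phi_{il}$ is the mean endogenous effect of moving from $l$'s expected peer mean to $i$'s, holding the exposure fixed.

**Theorem 3.** *Suppose Assumptions UC and MR hold. At any realization of $D$ for which $\bar\mu_i$ varies within some cell, $H$ has a root in $[-\beta,\beta]$. Every root $b^*\in(-1,1)$ satisfies*

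$$b^*=\frac{\sum_{\{i,l\}}v_{il}(1-\lambda\phi_{il})\,\phi_{il}}{\sum_{\{i,l\}}v_{il}(1-\lambda\phi_{il})}$$

*for some $\lambda\in[-1,1]$. All of the weights are positive.*

Let $\bar\phi$ and $\sigma^2$ be the $v$-weighted mean and variance of the $\phi_{il}$. Then $\bar\phi$ is the slope in the infeasible within-cell regression of $\mu_i$ on $\bar\mu_i$. The theorem gives $|b^*-\bar\phi|\le\sigma^2/(1-|\bar\phi|)$, so the two differ only at second order in the heterogeneity.

### 5.2 Regression on the Treated Share

Finally, consider the $\pi$-weighted least squares regression of $Y_i$ on $(1,D_i,\bar D_i)$. On a regular undirected network this is ordinary least squares. Let $\tilde D$ be the residual from the weighted regression of $\bar D$ on $(1,D)$. Given $D$, the coefficient on $\bar D_i$ has mean

$$\theta_{\rm LS}=\langle\tilde D,\mu\rangle/\|\tilde D\|^2.$$

**Assumption IX.** For some constant $\delta$, $\mu_i(d)=m(d_i,\bar\mu_i(d)+\delta\bar d_i)$ for all $i,d$. Both functions $m(a,\cdot)$ are Lipschitz with constant $\beta<1$, and $m(1,z)+\delta\ge m(0,z)$ for all $z$.

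Endogenous and exogenous effects here act through one index, and treating a unit weakly raises its contribution to that index. The researcher need not know $m$ or $\delta$.

Call $\sum_i\pi_iw(D_i,\bar D_i)\mu_i$ a *spillover contrast* if $\sum_{i:D_i=a}\pi_iw(D_i,\bar D_i)=0$ for $a=0,1$. These are all the linear combinations of differences in pooled mean outcomes between exposure values with the same own treatment. The regression corresponds to $w\propto\tilde D$.

**Theorem 4.** *Fix a realization of $D$ at which the vectors $1$, $D$, and $\bar D$ are linearly independent.*

*(a) Under Assumptions UC and IX, $\theta_{\rm LS}$ is a nonnegatively weighted sum of difference quotients of $m(0,\cdot)$ and $m(1,\cdot)$. It is therefore nonnegative if both functions are nondecreasing, and nonpositive if both are nonincreasing.*

*(b) Suppose some treated unit and some untreated unit have $0<\bar D_i<1$. Take a spillover contrast whose weights $w$ are not a nonnegative multiple of $\tilde D$. There are a weighted undirected network and an assignment with the same $\pi$-weighted distribution of $(D_i,\bar D_i)$, and a number $b\in(0,1)$, such that the contrast is negative in the model $\mu_i=D_i+b\bar\mu_i$.*

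Every treatment and spillover effect is nonnegative in the model in part (b). Among spillover contrasts chosen on the basis of the distribution of exposures, the regression is thus the only one, up to scale, that never reverses their sign.

Leung's (2024) coupling results rule out reversals one unit at a time, using restrictions on the design. Part (a) works differently. Comparisons between particular units or cells can have the wrong sign, but (2) prevents them from dominating the regression.

## 6 Conclusion

Exposure contrasts carry nonparametric information about endogenous peer effects. With independent, unconfounded treatments, monotone own effects, and stable responses to the peer mean, they identify a convex average of those effects without an assumption on their signs. Heterogeneous exogenous effects rule this out in general. Under Assumption $R$-EX, however, we determine the exact radius at which contrasts separate active complements from substitutes. When mean responses are common within cells, a convex average is available under any unconfounded assignment mechanism.

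All of the results assume a contraction, so none covers multiple equilibria. We have shown uniqueness of the root only in Theorem 1(b), and we have not derived limit distributions for the estimators.

## Appendix A. Supporting Lemma

The next lemma is a form of the classical fact that Möbius maps of the unit disk preserve Hilbert space contractions (von Neumann, 1951). We give a direct proof.

**Lemma A.1.** *Let $\Gamma$ be a linear map of norm at most one on a real inner product space, and let $|b|<1$. Suppose the vectors $z,Z,h$ satisfy $(I-b\Gamma)(z-Z)=\Gamma h$. Suppose also that, for finitely many numbers $v_k,\psi_k$,*

$$\langle z,h\rangle=\sum_kv_k(\psi_k-b),\qquad \|h\|^2=\sum_kv_k(\psi_k-b)^2.$$

*Then for some $\lambda\in[-1,1]$,*

$$\langle Z,h\rangle=\sum_kv_k\,\frac{1-\lambda\psi_k}{1-\lambda b}\,(\psi_k-b).$$

*Proof.* Put $e=z-Z$ and $y=h+be$. Then $e=\Gamma y$, so $\|e\|\le\|y\|$. Substituting $h=y-be$ and expanding gives

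$$\|h\|^2-(1-b)\langle e,h\rangle=\tfrac{1+b}2\|y-e\|^2+\tfrac{1-b}2\big(\|y\|^2-\|e\|^2\big)\ge0,$$

$$\|h\|^2+(1+b)\langle e,h\rangle=\tfrac{1-b}2\|y+e\|^2+\tfrac{1+b}2\big(\|y\|^2-\|e\|^2\big)\ge0.$$

If $h\ne0$, the ratio $\langle e,h\rangle/\|h\|^2$ therefore lies in $[-1/(1+b),1/(1-b)]$. It equals $\lambda/(1-\lambda b)$ for a unique $\lambda\in[-1,1]$. If $h=0$, take $\lambda=0$. In either case,

$$\langle Z,h\rangle=\langle z,h\rangle-\frac{\lambda}{1-\lambda b}\|h\|^2.$$

The claim follows because $1-\lambda(\psi_k-b)/(1-\lambda b)=(1-\lambda\psi_k)/(1-\lambda b)$. ∎

## Appendix B. Proofs

**Proof of Theorem 1.** Fix $j$. Let $\Gamma$ be $G$ with row and column $j$ deleted, and let $\alpha=(G_{ij})_{i\ne j}$. Inner products of vectors indexed by $i\ne j$ use the weights $\pi_i$. By (2), $\Gamma$ has norm at most one. Also $\alpha\ne0$, because $\sum_i\pi_iG_{ij}=\pi_j>0$ and $G_{jj}=0$.

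*Step 1: the true first stage.* Fix a realization of the response functions and $D$, and let $u=\Delta_jY$. For $i\ne j$ we have $u_i=\psi_{ij}\bar u_i$ with $|\psi_{ij}|\le\beta$. Hence $\max_i|u_i|=|u_j|$, and $|\bar u_i|\le|u_j|$ for all $i$. Assumption PM(b) and (c) give

$$u_j\ge-\beta|\bar u_j|\ge-\beta|u_j|,$$

so $u_j\ge0$. Let $\Psi=\operatorname{diag}(\psi_{ij})_{i\ne j}$. Then $\bar u_{-j}=u_j\alpha+\Gamma\Psi\bar u_{-j}$. Since $\Gamma\Psi$ has norm less than one,

$$\bar u_{-j}=u_jz,\qquad u_{-j}=u_j\Psi z,\qquad\text{where }z\text{ solves } z=\alpha+\Gamma\Psi z.\tag{B.1}$$

In particular $z\ne0$.

*Step 2: the instrument.* The vector $x=(I-bG)^{-1}e_j$ satisfies $x_i=b\bar x_i$ for $i\ne j$ and $x_j=1+b\bar x_j$. As in Step 1, $|\bar x_j|\le|x_j|$, so $x_j>0$. Since $Z_{ij}(b)=\bar x_i/x_j$, the vector $Z=(Z_{ij}(b))_{i\ne j}$ satisfies

$$Z=\alpha+b\Gamma Z,\qquad Z_{jj}(b)=b\sum_{i\ne j}G_{ji}Z_i.\tag{B.2}$$

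*Step 3: part (a).* Let $h=(\Psi-bI)z$. By (B.1) and (B.2), $(I-b\Gamma)(z-Z)=\Gamma h$. Apply Lemma A.1 with $v_i=\pi_iz_i^2$ and multiply by $u_j$. This gives

$$\sum_{i\ne j}\pi_iZ_{ij}(b)(u_i-b\bar u_i)=u_j\langle Z,h\rangle=\sum_{i\ne j}\omega_{ij}(b)(\psi_{ij}-b),$$

where

$$\omega_{ij}(b)=u_j\pi_iz_i^2\,\frac{1-\lambda_j\psi_{ij}}{1-\lambda_jb}\ge0.$$

The construction in the lemma makes $\lambda_j$ measurable. By (B.1), $u_jz_i^2=\bar u_i^2/u_j\le u_j$, so these weights have the stated form and are integrable. Their sum over $i$ is positive whenever $u_j>0$. This event has positive probability for some $j$, because $\tau_{jj}=\mathbf E[u_j]$.

Taking expectations and summing over $j$ yields

$$F(b)=\sum_j\sum_{i\ne j}\mathbf E[\omega_{ij}(b)(\psi_{ij}-b)].$$

Thus $F(-\beta)\ge0\ge F(\beta)$, and a root exists by continuity of (3). At any root, the last display rearranges to the representation.

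*Step 4: part (b).* Now $\Gamma$ is self-adjoint, so

$$\langle Z,h\rangle=\langle\alpha+b\Gamma Z,\Psi z\rangle-b\langle Z,\alpha+\Gamma\Psi z\rangle=\langle\alpha,\Psi z\rangle-b\langle\alpha,Z\rangle.$$

By (B.1), $u_j\langle\alpha,\Psi z\rangle=\sum_i\pi_iG_{ij}u_i$. By (B.2) and $\pi_jG_{ji}=\pi_iG_{ij}$, we have $b\langle\alpha,Z\rangle=\pi_jZ_{jj}(b)$. Multiplying by $u_j$, taking expectations, and summing over $j$ gives the formula for $F$. Finally,

$$\pi_jZ_{jj}'(b)=\frac{d}{db}\big\langle\alpha,b(I-b\Gamma)^{-1}\alpha\big\rangle=\|(I-b\Gamma)^{-1}\alpha\|^2\ge\frac{\|\alpha\|^2}4=\frac{\pi_j(G^2)_{jj}}4>0.$$

Every $\tau_{jj}$ is nonnegative and one is positive, so $F'\le-\kappa/4<0$. ∎

**Proof of Proposition 1.** Since $\sum_j\pi_j\bar\tau_{jj}=\theta$, Theorem 1(b) gives $\mathbf E[\hat F(b)]=F(b)$. By (B.2), $Z_{jj}(b)=\sum_{t\ge1}f_{jt}b^t$, where $f_{jt}\in[0,1]$ is the probability that the Markov chain $G$ started at $j$ first returns at step $t+1$. Hence $\hat F(b)=\sum_{t\ge0}b^tV_t$, with

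$$V_0=\sum_j\pi_j\xi_j\bar Y_j,\qquad V_t=-\sum_j\pi_j\xi_jf_{jt}Y_j\quad(t\ge1).$$

Let $u$ be the change in $Y$ from switching $D_l$. Stationarity gives $\sum_i\pi_i|\bar u_i|\le\sum_i\pi_i|u_i|$, and Assumption PM gives $\sum_i\pi_i|u_i|\le2M\pi_l+\beta\sum_i\pi_i|\bar u_i|$. Both sums are therefore at most $2M\pi_l/(1-\beta)$. Since $|\xi_j|\le1/\eta$, the switch changes each $V_t$ by at most $c_l=4M\pi_l/(\eta(1-\beta))$.

A function of independent variables with bounded differences $c_l$ has variance at most $\sum_lc_l^2/4$ (Boucheron, Lugosi, and Massart, 2013, Corollary 3.2). Therefore

$$\mathbf E\sup_{|b|\le\beta}|\hat F(b)-F(b)|\le\sum_{t\ge0}\beta^t\operatorname{Var}(V_t)^{1/2}\le\frac{2M(\sum_l\pi_l^2)^{1/2}}{\eta(1-\beta)^2}.$$

Because $|\hat F(\hat b)|\le|\hat F(b^*)|$ and $F(b^*)=0$, the quantity $|F(\hat b)|$ is at most twice this supremum. Theorem 1(b) gives $|F(\hat b)|\ge\kappa|\hat b-b^*|/4$, and the bound follows. ∎

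**Proof of Theorem 2.** Write $x=\beta_L$, so that $x^{-L}=1+x$.

*Part (a).* Here $\beta\le x$. Fix $j$ and a realization, and let $u=\Delta_jY$. This vector vanishes outside $j$'s component. For $s\ge0$, let $P_s$ and $N_s$ be the sums of $\pi_iu_i^+$ and $\pi_iu_i^-$, respectively, over units at distance $R+s$ from $j$. Assumption $R$-EX(c) gives $N_0=0$. The contrast $\theta_K$ is the sum over $j$ of the expectation of

$$W=\sum_{s=1}^L(1-x^{L+1-s})(P_s-N_s).$$

If $\ell(i,j)>R$, then $d_j$ does not enter $g_i$. Monotonicity and the Lipschitz bound then give $u_i^\pm\le\sum_lB_{il}u_l^\pm$ under complements, and $u_i^\pm\le\sum_lB_{il}u_l^\mp$ under substitutes. We sum these inequalities with weights $\pi_i$, using $\sum_i\pi_iB_{il}\le\beta\pi_l$ and the fact that neighbors' distances from $j$ differ by at most one.

Under complements, this gives

$$\sum_{s\ge1}N_s\le\beta\sum_{s\ge1}N_s,\qquad \sum_{s\ge2}P_s\le\beta\sum_{s\ge1}P_s.$$

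Thus every $N_s$ is zero, and $P_1>0$ whenever $u$ is nonzero beyond distance $R$. It follows that $\theta_K>0$ in an active model.

Under substitutes, it gives

$$\sum_{s\ge1}P_s-x\sum_{s\ge1}N_s\le-(x-\beta)\sum_{s\ge1}N_s,\tag{B.3}$$

$$\sum_{s\ge t+1}N_s-x\sum_{s\ge t}P_s\le0\qquad(t\ge1).\tag{B.4}$$

Multiply (B.4) by $x^{-t}-x^{1-t}>0$, sum over $t=1,\dots,L$, and add (B.3). For $s\le L$, the coefficient on $P_s$ on the left is

$$1+x-x^{1-s}=x^{-L}(1-x^{L+1-s}),$$

and the coefficient on $N_s$ is its negative. For $s>L$, the coefficient on $P_s$ is $1-x^2>0$, and that on $N_s$ is $x^{-L}-1-x=0$. Therefore

$$x^{-L}W\le-(x-\beta)\sum_{s\ge1}N_s\le0.$$

By (B.3), $\sum_{s\ge1}N_s>0$ whenever $u$ is nonzero beyond distance $R$. This gives strictness in an active model with $\beta<x$.

*Part (b).* Here $x<\beta$. Arrange $2K+3$ sites on a cycle, with $q=2L+3$ units at each site. Link two distinct units if their sites are equal or adjacent. The network is regular, so $\pi$ is uniform. Units whose sites differ by $r\in\{1,\dots,K+1\}$ are at distance $r$.

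At each site, assign the $q$ roles

$$\mathrm o,\quad \mathrm e,\quad 1^+,\dots,L^+,\quad 1^-,\dots,(L+1)^-$$

to the units by a uniformly random bijection. These assignments are unobserved, independent across sites, and independent of $D$. For each site $v$, form a team from role $\mathrm o$ at site $v+R$, role $\mathrm e$ at site $v+R+1$, and the roles $s^\pm$ at sites $v+R+s$. The teams partition the units. Let $X_v$ be the treatment of the unit with role $\mathrm o$ at site $v$, minus the common treatment probability.

Put $a_s=x^{1-s}-1$, so that $0=a_1<\dots<a_{L+1}=x$. In the first model, the members of team $v$ respond as follows, for $1\le s\le L$:

$$Y_{\mathrm o}=X_v,\qquad Y_{1^-}=-xY_{\mathrm o},\qquad Y_{\mathrm e}=-(\beta-x)Y_{1^-},$$

$$Y_{(s+1)^-}=-xY_{s^+},\qquad Y_{s^+}=-(x-a_s)Y_{s^-}-a_{s+1}Y_{(s+1)^-}.$$

Units respond only to neighbors' outcomes, and all of these coefficients are nonpositive. The absolute coefficients on a given unit's outcome sum to $\beta$ for role $1^-$, to zero for role $\mathrm e$, and to $x$ for every other role. Since $(x-a_s)x^s+a_{s+1}x^{s+1}=x^s$, the unique equilibrium is

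$$Y_{s^+}=x^sX_v,\qquad Y_{s^-}=-x^sX_v,\qquad Y_{\mathrm e}=x(\beta-x)X_v.$$

In the second model, $Y_{\mathrm o}=X_v$, $Y_{\mathrm e}=x(\beta-x)Y_{\mathrm o}$, and all other outcomes are zero. This model has complements.

In both models, a treatment enters directly only at distance $R$, where its effects are zero or one. Both therefore satisfy Assumption $R$-EX, and both are active.

Fix a unit $i$ at site $w$, and let $\tilde X_v$ be the average centered treatment at site $v$. Unit $i$ has each role with probability $1/q$, independently of roles at other sites. Roles $\mathrm o$ and $\mathrm e$ contribute equally to $\mathbf E[Y_i\mid D]$ in the two models. In the first model, roles $s^+$ and $s^-$ contribute $\pm x^s\tilde X_{w-R-s}/q$, and these terms cancel for $s\le L$. The two conditional means thus differ by $-x^{L+1}\tilde X_{w-K-1}/q$. This variable has mean zero and is independent of $D_{\mathcal N(i,K)}$. ∎

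**Proof of Theorem 3.** Let $Z$ and $h$ be the first and second arguments of the inner product defining $H(b)$, and let $z=\bar\mu$. Then

$$(I-bG)(z-Z)=G(\mu-b\bar\mu)-G\Pi(\mu-b\bar\mu)=Gh.$$

For any vectors $x,y$, the within-cell covariance can be written as

$$\langle x,(I-\Pi)y\rangle=\sum_{\{i,l\}:T_i=T_l}\frac{\pi_i\pi_l(x_i-x_l)(y_i-y_l)}{\sum_{k:T_k=T_i}\pi_k}.$$

By Assumption MR, for $i,l$ in the same cell, $h_i-h_l=(\phi_{il}-b)(z_i-z_l)$ if $z_i\ne z_l$, and $h_i=h_l$ otherwise. Hence $\langle z,h\rangle=\sum v_{il}(\phi_{il}-b)$ and $\|h\|^2=\sum v_{il}(\phi_{il}-b)^2$. Lemma A.1 with $\Gamma=G$ gives

$$H(b)=\sum_{\{i,l\}}v_{il}\,\frac{1-\lambda\phi_{il}}{1-\lambda b}\,(\phi_{il}-b).$$

The sum is nonempty, and its weights are positive because $|\phi_{il}|\le\beta$. Thus $H(-\beta)\ge0\ge H(\beta)$, and $H$ has a root by continuity. Setting the display to zero gives the representation. ∎

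**Proof of Theorem 4.** *Part (a).* Replacing $\mu$ with $\mu+\delta D$ and $m(a,z)$ with $m(a,z)+\delta a$ changes neither $\theta_{\rm LS}$ nor the difference quotients. We may therefore assume $\delta=0$.

Let $s_a$ be the $\pi$-weighted mean of $\bar D_i$ among units with $D_i=a$, so that $\tilde D_i=\bar D_i-s_{D_i}$. By the contraction mapping theorem, there are numbers $y_0,y_1$ with

$$y_a=m(a,\zeta_a),\qquad \zeta_a=(1-s_a)y_0+s_ay_1,\qquad a=0,1.$$

Let $c=y_1-y_0$. Then $c\ge m(0,\zeta_1)-m(0,\zeta_0)\ge-\beta|c|$, so $c\ge0$.

Put $h_i=\mu_i-y_{D_i}$ and $z_i=\bar\mu_i-\zeta_{D_i}$. Then $h_i=\psi_iz_i$, where $\psi_i$ is a difference quotient of $m(D_i,\cdot)$, chosen arbitrarily if $z_i=0$. Since $\bar\mu_i=y_0+c\bar D_i+(Gh)_i$ and $\zeta_{D_i}=y_0+cs_{D_i}$, we have $z-c\tilde D=Gh$. Also $\langle\tilde D,\mu\rangle=\langle\tilde D,h\rangle$.

If $c=0$, then $\|z\|\le\beta\|z\|$, so $h=0$ and $\theta_{\rm LS}=0$. If $c>0$, Lemma A.1 with $\Gamma=G$, $b=0$, and $Z=c\tilde D$ gives

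$$\theta_{\rm LS}=\sum_i\frac{\pi_iz_i^2(1-\lambda\psi_i)}{c\|\tilde D\|^2}\,\psi_i,$$

and the weights are nonnegative.

*Part (b).* Let $\nu$ be the $\pi$-weighted distribution of $(D_i,\bar D_i)$. Regard $D$, $\bar D$, and $w$ as elements of $L^2(\nu)$. Stationarity gives $\mathbf E_\nu[\bar D-D]=0$. Let $D^\perp$ and $w^\perp$ be the residuals of $D$ and $w$ after projection on $1$ and $\bar D-D$. Linear independence gives $D^\perp\ne0$.

We claim that $w^\perp$ is not a nonnegative multiple of $D^\perp$. Otherwise $w=c_0+c_1(\bar D-D)+c_2D$ with $c_2\ge0$. Since $w$ is orthogonal to $1$ and $D$, this implies $w=c_1\tilde D$ and

$$0=\operatorname{Cov}_\nu(w,D)=-c_1\mathbf E_\nu[D(1-\bar D)]+c_2\operatorname{Var}_\nu(D).$$

The expectation is positive, so $c_1\ge0$, contrary to the hypothesis. Consequently $\varphi=D^\perp/\|D^\perp\|-w^\perp/\|w^\perp\|$ is well defined and orthogonal to $1$ and $\bar D-D$. The strict Cauchy–Schwarz inequality gives

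$$\mathbf E_\nu[\varphi D]>0>\mathbf E_\nu[\varphi w].$$

For small $\epsilon>0$, the measures $\nu_\pm=(1\pm\epsilon\varphi)\nu/2$ have the same support as $\nu$. Each has mass $1/2$ and integrates $\bar D-D$ to zero.

We next build a connected network from each $\nu'\in\{\nu_+,\nu_-\}$. For a support point $t=(a,s)$, put $e_t(1)=\nu'(t)s$ and $e_t(0)=\nu'(t)(1-s)$. Let $E_{aa'}$ be the sum of $e_t(a')$ over support points with own treatment $a$. All four sums are positive by hypothesis, and $E_{01}=E_{10}$ because $\nu'$ integrates $\bar D-D$ to zero.

Create two units $(t,1)$ and $(t,2)$ for each $t=(a,s)$, both with treatment $a$. For all $t=(a,s)$ and $t'=(a',s')$, join $(t,1)$ and $(t',2)$ by an undirected link of weight

$$e_t(a')\,e_{t'}(a)/E_{aa'}.$$

Each unit of type $t$ then has total link weight $e_t(a')$ to units with treatment $a'$. Its degree is $\nu'(t)$, and its treated share is $s$. To see that the network is connected, choose a treated and an untreated support point with $0<s<1$. Their four units form a connected subgraph, and every other unit is linked to one of the four.

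The disjoint union of the networks for $\nu_+$ and $\nu_-$ has degree-weighted exposure distribution $\nu$. In the model $\mu=D+bG\mu$, the spectral theorem shows that $(1-b)\mu$ converges, as $b\uparrow1$, to the weighted mean of $D$ in each component. These means are $\mathbf E_\nu[D]\pm\epsilon\mathbf E_\nu[\varphi D]$. The weights $\pi_iw(D_i,\bar D_i)$ sum to $\pm\epsilon\mathbf E_\nu[\varphi w]/2$ on the two components. Therefore

$$(1-b)\sum_i\pi_iw(D_i,\bar D_i)\mu_i\ \longrightarrow\ \epsilon^2\,\mathbf E_\nu[\varphi w]\,\mathbf E_\nu[\varphi D]<0,$$

and the contrast is negative for $b$ sufficiently close to one. ∎

## References

Angrist, J., K. Graddy, and G. Imbens (2000). "The Interpretation of Instrumental Variables Estimators in Simultaneous Equations Models with an Application to the Demand for Fish." *Review of Economic Studies* 67, 499–527.

Aronow, P., and C. Samii (2017). "Estimating Average Causal Effects under General Interference, with Application to a Social Network Experiment." *Annals of Applied Statistics* 11, 1912–1947.

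Blandhol, C., J. Bonney, M. Mogstad, and A. Torgovitsky (2022). "When Is TSLS Actually LATE?" NBER Working Paper 29709.

Borusyak, K., and P. Hull (2023). "Nonrandom Exposure to Exogenous Shocks." *Econometrica* 91, 2155–2185.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Bramoullé, Y., H. Djebbari, and B. Fortin (2009). "Identification of Peer Effects through Social Networks." *Journal of Econometrics* 150, 41–55.

Brock, W., and S. Durlauf (2001). "Discrete Choice with Social Interactions." *Review of Economic Studies* 68, 235–260.

Canen, N., and S. Chadha (2026). "Empirical Challenges with Peers-of-Peers Instruments in the Linear-In-Means Model." arXiv:2602.24215.

Hu, Y., S. Li, and S. Wager (2022). "Average Direct and Indirect Causal Effects under Interference." *Biometrika* 109, 1165–1172.

Imbens, G., and J. Angrist (1994). "Identification and Estimation of Local Average Treatment Effects." *Econometrica* 62, 467–475.

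Kelejian, H., I. Prucha, and Y. Yuzefovich (2004). "Instrumental Variable Estimation of a Spatial Autoregressive Model with Autoregressive Disturbances: Large and Small Sample Results." *Advances in Econometrics* 18, 163–198.

Lee, L.-F. (2003). "Best Spatial Two-Stage Least Squares Estimators for a Spatial Autoregressive Model with Autoregressive Disturbances." *Econometric Reviews* 22, 307–335.

Leung, M. (2024). "Identifying Treatment and Spillover Effects Using Exposure Contrasts." arXiv preprint, first posted March 2024.

Manski, C. (1993). "Identification of Endogenous Social Effects: The Reflection Problem." *Review of Economic Studies* 60, 531–542.

Masten, M. (2018). "Random Coefficients on Endogenous Variables in Simultaneous Equations Models." *Review of Economic Studies* 85, 1193–1250.

Menzel, K. (2025). "Fixed-Population Causal Inference for Models of Equilibrium." arXiv:2501.19394.

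Mogstad, M., A. Torgovitsky, and O. Volpe (n.d.). "The Linear-in-Means Model with Heterogeneous Interactions." Working paper.

Owusu, J., and M. Avila Márquez (2026). "Causal Identification under Interference: The Role of Treatment Assignment Independence." arXiv:2604.22532.

Park, Y., and X. Yang (2026). "Decomposition of Spillover Effects Under Misspecification: Pseudo-True Estimands and a Local-Global Extension." arXiv:2602.12023.

Sävje, F. (2024). "Causal Inference with Misspecified Exposure Mappings: Separating Definitions and Assumptions." *Biometrika* 111, 1–15.

Tchuente, G. (2026). "Who Matters to Whom? Identifying Peer Effects with Propagation Geometry." arXiv:2602.23594.

von Neumann, J. (1951). "Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes." *Mathematische Nachrichten* 4, 258–281.
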